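\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathfrak X}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\net}{\mathrm{net}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\sens}{\mathrm{sens}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title[Optimal rates in structure-informed operator learning]{Optimal rates in structure-informed operator learning for parabolic Partial Differential Equations}
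\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the map sending the final datum, the potential and the source of a backward parabolic Cauchy problem, all in $W^{m,p}(\R^n)$ with $mp>n$, to the solution. Benth, Detering and Galimberti showed that Fr\'echet neural networks approximate this map on compact sets of inputs, without a rate. Under their assumptions on the equation, we prove that one-layer networks converge at an algebraic rate on whole balls of inputs. For time-independent coefficients and $p\ge2$ we find the exact rate. If the solution is required uniformly on a compact set of upper box dimension $d$, the best exponent in terms of the number of neurons is
\[
\min\Big\{\frac{2m+2}{n},\ \frac{m+2-n/p}{d}\Big\}.
\]
No method using the same number of linear measurements has a better exponent, and methods using point sensors have exponent at most $m/n$.
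\end{abstract}
\maketitle

\section{Introduction}

In this paper we determine how many neurons a Fr\'echet neural network needs to approximate the solution map $(\phi,c,f)\mapsto u(\cdot,t)$ of a backward parabolic Cauchy problem on $\R^n$. Here $\phi$ is the final datum, $c$ the potential and $f$ the source. These networks were introduced in \cite{FrechetNN} and applied to this map in \cite{BDG}. The main result there, Proposition 3.4, is that the map is continuous on $(W^{m,p})^3$ for suitable $m,p$ with $mp>n$. Universal approximation on compact sets of inputs follows. The argument gives no bound on the size of the network, and the advantage over the DeepONets of \cite{Lu} is supported by a numerical experiment.

We replace compact sets of inputs by balls, and we give upper and lower bounds for the error. Suppose that the diffusion and the drift do not depend on time and that $p\ge2$. Then the smallest error with which a one-layer network of $M$ neurons approximates a point value $u(x,t)$ is $M^{-(2m+2)/n+o(1)}$. For the whole solution on a ball of $\R^n$ the exponent is $(m+2-n/p)/n$, and Theorem \ref{thm:main} covers every compact set. The lower bounds apply to any method that reads $M$ linear functionals of the input, adaptively or not, so no further processing of these functionals can improve the exponents. A method that reads $M$ point values has error at least of order $M^{-m/n}$. Hence for point values of the solution the structure-informed approach has more than twice the exponent of any sensor-based DeepONet. For time-dependent coefficients, or for $p<2$, we also obtain algebraic bounds on both sides, but they do not always match.

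Continuity alone cannot give such rates, since \cite{LS} construct smooth operators that require exponentially large networks. For one hidden layer, rates of Monte Carlo type are known under Barron-type hypotheses, see \cite{Korolev}, \cite{YangShi} and \cite{Sonoda}. Higher rates have been obtained with deep networks. For holomorphic maps between Hilbert scales, \citet[Thm.~3.7]{HSZ} reach any exponent below $\min\{s_1-1,s_2\}$, where $s_1$ and $s_2$ are the rates at which the input and the output can be truncated; see also the survey by \cite{SWZ}. For Sobolev inputs $s_1$ grows like $m/n$, while our exponent for point values grows like $2m/n$. Deep networks can also emulate a Picard iteration, see \cite{Schaeffer} and the references there. These results on deep networks count scalar parameters. We count neurons, each of which carries a linear functional, as in \cite{BDG}.

The computation of Feynman--Kac integrals from point values of the potential was analysed by \cite{PWW} and \cite{KwasLi}. Our lower bound for sensors is their reduction to an integration problem, and we include it for comparison. The complexity of computing one functional of a solution from Fourier coefficients was studied for Fredholm equations by \cite{FH}. We are not aware of an earlier determination of the optimal exponent for the present map, either for one-layer networks or for general linear measurements.

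For the upper bound we expand the Feynman--Kac formula in powers of $c$ and approximate each multilinear term by one of low rank. Three ingredients are known in other forms. Green's functions with rough coefficients have low rank away from the diagonal, see \cite{BH} and, for parabolic equations, \cite{Boulle}; Lemma \ref{lem:local} adapts their iteration. Summability of an expansion gives rates, see \cite{CD}, and \cite{BCM} for the benefit of localised expansions. A product of $k$ numbers is approximated by $2^k$ neurons, see \cite{LTR}. The main new step is Proposition \ref{prop:chain}. It shows that, away from the evaluation point, rank is spent at a fine scale only where two inputs are both at least that fine and lie close together. Each of the two contributes its smoothness, and this doubles the exponent. The matching lower bound comes from the variance of an additive functional of the diffusion.

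The paper is organised as follows. Section \ref{sec:nn} recalls the networks and defines the errors. Section \ref{sec:upper} introduces the Cauchy problem, states the main theorem and constructs the networks. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:case} returns to the example of \cite{BDG} and lists what remains open.

\section{A short account of the networks and their errors}\label{sec:nn}

Let $\X$ be a real Banach space. A neuron in the sense of \cite{FrechetNN} is a map $\xi\mapsto\ell(\sigma(A\xi+\beta))$ with $\ell\in\X'$, $A\in\mathcal L(\X)$ and $\beta\in\X$. We use the activation function of the experiments in \cite{BDG}, namely $\sigma(\xi)=\widetilde\sigma(\psi(\xi))\zeta$ with fixed nonzero $\psi\in\X'$ and $\zeta\in\X$.

\begin{assumption}\label{ass:act}
The function $\widetilde\sigma:\R\to\R$ is continuous, and on some open interval it is infinitely differentiable and not a polynomial.
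\end{assumption}

Their choice $\widetilde\sigma(y)=\max\{0,1-e^{-y}\}$ is admissible. A one-layer network with $M$ neurons in total, and with values in the space $BC(\R^n)$ of bounded continuous functions, has the form
\begin{equation}\label{eq:net}
\mathcal N(\xi)=\sum_{j=1}^M\widetilde\sigma(\gamma_j(\xi)+\vartheta_j)\,\mu_j,
\qquad \gamma_j\in\X',\ \vartheta_j\in\R,\ \mu_j\in BC(\R^n).
\end{equation}
All $\gamma_j$ and $\vartheta_j$ occur: choose $\xi_0$ with $\psi(\xi_0)=1$ and put $A_j\xi=\gamma_j(\xi)\xi_0$ and $\beta_j=\vartheta_j\xi_0$. We measure errors on a nonempty compact set $K\subset\R^n$. The requirement in \cite{BDG} that the $\mu_j$ be independent unit vectors can then be met by changing them outside $K$ and rescaling $\ell_j$.

Given $F:\X\to C(K)$ and $R>0$, the error of a method $\mathcal A$ is
\[
\sup_{\norm{\xi}_\X\le R}\ \sup_{x\in K}\abs{F(\xi)(x)-\mathcal A(\xi)(x)}.
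\]
We write $E_M^\net$ for its infimum over the networks \eqref{eq:net}. We write $E_M^\lin$ for its infimum over all functions of $M$ continuous linear functionals of $\xi$, where each functional may be chosen after the previous values are known. Thus $E_M^\lin\le E_M^\net$. If $\xi$ consists of continuous functions, $E_M^\sens$ is defined in the same way from the values of $\xi$ at $M$ points. The corresponding exponents are
\[
\alpha^\bullet=\sup\{\alpha:\ E_M^\bullet=O(M^{-\alpha})\},\qquad \bullet\in\{\net,\lin,\sens\}.
\]

We need two elementary lemmas, both of a familiar kind.

\begin{lemma}\label{lem:prod}
Let $\gamma_1,\dots,\gamma_k\in\X'$. On each ball of $\X$, the product $\prod_i\gamma_i(\xi)$ is a uniform limit of real-valued one-layer networks with $2^k$ neurons.
\end{lemma}
\begin{proof}
Choose $\vartheta$ in the interval of Assumption \ref{ass:act} with $\widetilde\sigma^{(k)}(\vartheta)\ne0$. For $y$ in a bounded subset of $\R^k$ and small $\varepsilon>0$,
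\[
\sum_{S\subset\{1,\dots,k\}}(-1)^{k-\abs S}\,\widetilde\sigma\Big(\vartheta+\varepsilon\sum_{i\in S}y_i\Big)
=\varepsilon^k\prod_iy_i\int_{[0,1]^k}\widetilde\sigma^{(k)}(\vartheta+\varepsilon\,\tau\cdot y)\,d\tau .
\]
Divide by $\varepsilon^k\widetilde\sigma^{(k)}(\vartheta)$ and let $\varepsilon\to0$.
\end{proof}

Let $G$ be a bounded $k$-linear map from $k$ copies of a real Banach space into $\ell^\infty(K)$, the bounded complex functions on $K$. Its \emph{rank} is the least number of terms in a representation as a sum of maps $(v_1,\dots,v_k)\mapsto y\prod_i\gamma_i(v_i)$. Here $y\in\ell^\infty(K)$ and the $\gamma_i$ are continuous linear functionals with complex values. With the usual norm of multilinear maps, put
\[
e_M(G)=\inf\{\norm{G-G'}:\ \rank G'\le M\}.
\]

\begin{lemma}\label{lem:sum}
Let $\alpha>0$ and $G=\sum_iH_i$, where $\norm{H_i}\le\varepsilon_i$ and $\max\{1,\rank H_i\}\le r_i$. If $0<S:=\sum_i(\varepsilon_ir_i^\alpha)^{1/(1+\alpha)}<\infty$, then $e_M(G)\le S^{1+\alpha}M^{-\alpha}$.
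\end{lemma}
\begin{proof}
Put $\pi_i=(\varepsilon_ir_i^\alpha)^{1/(1+\alpha)}/S$, so that $\sum_i\pi_i=1$. The terms with $r_i\le M\pi_i$ have total rank at most $M$. Every other term satisfies $\varepsilon_i=(S\pi_i)^{1+\alpha}r_i^{-\alpha}\le S^{1+\alpha}M^{-\alpha}\pi_i$.
\end{proof}

\section{A rank analysis of the nonlinear operator map}\label{sec:upper}

In this section we define the solution map and state the main theorem. We then expand the transition density into elementary blocks, estimate chains of such blocks, and assemble the networks.

\subsection{The Cauchy problem and the rates}
Consider
\begin{equation}\label{eq:pde}
\partial_tu+L_0u+cu=f\quad\text{in }\R^n\times[0,T),\qquad u(\cdot,T)=\phi,
\end{equation}
where $L_0=\frac12\sum_{i,j}a_{ij}(x,t)\partial^2_{ij}+\sum_ib_i(x,t)\partial_i$. The following hypotheses contain those of \cite{BDG}.

\begin{assumption}\label{ass:pde}
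The matrix $a$ is symmetric and uniformly positive definite. The functions $a$ and $b$ are bounded on $\R^n\times[0,T]$ and Lipschitz on its compact subsets, and $a$ is uniformly H\"older continuous in $x$. The inputs $\phi,c,f$ belong to $W^{m,p}=W^{m,p}(\R^n)$, where $m\in\N$, $1\le p<\infty$ and $mp>n$.
\end{assumption}

Let $X$ be the diffusion with generator $L_0$ started from $x$ at time $t$. By \citet[Thm.~5.3, p.~148]{Friedman}, the unique solution of polynomial growth is
\begin{equation}\label{eq:fk}
u(x,t)=\EE\Big[\phi(X_T)e^{\int_t^Tc(X_r)\,dr}-\int_t^Tf(X_s)e^{\int_t^sc(X_r)\,dr}\,ds\Big].
\end{equation}
Fix $0\le t<T$. Let $\X=(W^{m,p})^3$ with the sum norm, and let $F^t(\phi,c,f)=u(\cdot,t)$.

Let $N_K(l)$ be the number of half-open dyadic cubes of side $2^{-l}$ that meet $K$. The upper box dimension of $K$ is $d=\limsup_{l\to\infty} l^{-1}\log_2N_K(l)\in[0,n]$. We set
\[
\lambda=m-\frac np>0,\qquad \theta=\Big(\frac1p-\frac12\Big)_+,
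\]
and read a fraction with denominator $d=0$ as $+\infty$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:act} and \ref{ass:pde} hold, let $R>0$, and let $K\subset\R^n$ be nonempty and compact. Put $D=n$ if $a$ and $b$ do not depend on time, and $D=n+2$ otherwise. Then the exponents of $F^t$ satisfy $\alpha^\sens\le m/n$ and
\[
\min\Big\{\frac{2m+2-2n\theta}{D},\frac{\lambda+2}{d}\Big\}
\le\alpha^\net\le\alpha^\lin\le
\min\Big\{\frac{2m+2}{n},\frac{\lambda+2}{d}+\theta\Big\}.
\]
In particular, if $a$ and $b$ do not depend on time and $p\ge2$, then
\begin{equation}\label{eq:sharp}
\alpha^\net=\alpha^\lin=\min\Big\{\frac{2m+2}{n},\ \frac{m+2-n/p}{d}\Big\}.
\end{equation}
\end{theorem}

The theorem follows from Propositions \ref{prop:upper}, \ref{prop:var} and \ref{prop:dim} below.

\begin{remark}
For $p\ge2$, formula \eqref{eq:sharp} also holds with time-dependent coefficients whenever $(\lambda+2)/d\le(2m+2)/(n+2)$. This is the case if $p=2$, $n\ge2$ and $K$ has an interior point.

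The restriction to compact $K$ is necessary. Translating a bump $\phi$ shows that the image of a ball of $\X$ is bounded but not precompact in $BC(\R^n)$, while a network takes values in a finite-dimensional space. On a compact set of inputs the solutions tend to zero at infinity uniformly. Cutting off the $\mu_j$ then recovers the approximation in $BC(\R^n)$ obtained in \cite{BDG}.
\end{remark}

An affine change of time multiplies $a,b,c,f$ by $T-t$. Since $R$ is arbitrary, we assume from now on that $t=0$ and $T=1$. We extend $a$ and $b$ constantly in time beyond $1$. Constants $C$, and those implied by $\lesssim$, may depend on the data of the theorem and on exponents that have been fixed. They never depend on $M$, on the order $k$ of a multilinear map, or on a dyadic level.

\subsection{The transition density}
Write $z=(x,s)$ and $z'=(y,r)$. By \citet[Thm.~1.2]{MPZ}, a uniformly elliptic diffusion with bounded coefficients and with a diffusion matrix that is H\"older continuous in space has a transition density $\Gamma(z,z')$, continuous in $x$ and $y$. Moreover, for $0\le s<r\le2$ and $\tau=r-s$,
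\begin{equation}\label{eq:gauss}
\Gamma(z,z')\ge C^{-1}\tau^{-n/2}e^{-C\abs{x-y}^2/\tau},\qquad
\Gamma(z,z')+\sqrt\tau\,\abs{\nabla_x\Gamma(z,z')}\le C\tau^{-n/2}e^{-\abs{x-y}^2/(C\tau)}.
\end{equation}
We put $\Gamma=0$ for $r\le s$, and $P_{s,r}v(x)=\int\Gamma(z,z')v(y)\,dy$ for $s<r$.

\begin{lemma}\label{lem:local}
Let $0<h\le1$, $x_*\in\R^n$ and $0\le s'<s''=s'+h^2/2\le2$. For $1\le\vartheta\le2$, let $\mathcal Y_\vartheta$ be the space of Borel functions with finite norm $\norm v_{(\vartheta)}=\sup_x\abs{v(x)}e^{-\vartheta\abs{x-x_*}/h}$. For each $N\in\N$ there is an operator $S_N$ with
\[
\rank S_N\le CN^{2n+1},\qquad \norm{P_{s',s''}-S_N}_{\mathcal Y_1\to\mathcal Y_2}\le2^{-N}.
\]
Each functional $v\mapsto S_Nv(x)$ is an integral against a signed measure, and $C$ does not depend on $h,x_*,s'$ or $N$.
\end{lemma}
\begin{proof}
Write $P_{s',s''}=P_N\cdots P_1$ with time steps of length $h^2/(2N)$. By \eqref{eq:gauss},
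\[
\norm{P_iv}_{(\vartheta)}\le C\norm v_{(\vartheta)},\qquad
\norm{\nabla P_iv}_{(\vartheta)}\le C\sqrt N\,h^{-1}\norm v_{(\vartheta)}.
\]
For an integer $A$, divide $x_*+[-ANh,ANh)^n$ into $(2A^2N^2)^n$ cubes of side $h/(AN)$. On each of them let $\Pi v$ be the value of $v$ at the centre, and let $\Pi v=0$ outside the large cube.

Inside the large cube we estimate $(I-\Pi)P_iv$ by the gradient bound. Outside it, passing from $\vartheta$ to $\vartheta+1/N$ gains a factor $e^{-A}$. Hence
\[
\norm{(I-\Pi)P_iv}_{(\vartheta+1/N)}\le C(A^{-1}+e^{-A})\norm v_{(\vartheta)}\le\tfrac12\norm v_{(\vartheta)}
\]
for a large fixed $A$. Define $S_N=P_N\cdots P_1-(I-\Pi)P_N\cdots(I-\Pi)P_1$. The error bound follows by iteration. By telescoping, $S_N$ is a sum of $N$ products, each containing a factor $\Pi$, which gives the rank bound.
\end{proof}

For $j\in\N_0$ put $[z]_j=(\lfloor2^jx\rfloor,\lfloor4^js\rfloor)\in\Z^n\times\Z$. The level sets of $[\,\cdot\,]_j$ are the \emph{cells of level $j$}. A \emph{block} of level $j\ge1$ and shift $\kappa=(\kappa',\kappa'')\in\Z^n\times\Z$ is a kernel
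\[
B(z,z')=2^{jn}B^-(z)B^+(z')\,\one\{[z']_j-[z]_j=\kappa\},
\]
where $B^\pm$ are complex Borel functions with $\abs{B^\pm}\le1$.

\begin{proposition}\label{prop:blocks}
There are countably many weights $w_\iota>0$, with $\sum_\iota w_\iota^\varepsilon<\infty$ for every $\varepsilon>0$, and blocks $B_{j,\iota}$ of level $j$ with $2\le\kappa''\le7$, such that
\[
\Gamma(z,z')=\sum_{j\ge1}\sum_\iota w_\iota B_{j,\iota}(z,z'),\qquad z,z'\in\R^n\times[0,2).
\]
\end{proposition}
\begin{proof}
In the setting of Lemma \ref{lem:local} we have $P_{s',s''}=\sum_{N\ge1}(S_N-S_{N-1})$ with $S_0=0$. By Auerbach's lemma, applied to its range, the $N$th term is a sum of at most $CN^{2n+1}$ operators of rank one and norm at most $C2^{-N}$. Therefore
\begin{equation}\label{eq:nuclear}
P_{s',s''}v=\sum_i\omega_i\,\gamma_i(v)\,y_i,\qquad \norm{\gamma_i}_{\mathcal Y_1'}\le1,\quad\norm{y_i}_{(2)}\le1 .
\end{equation}
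After adding zero terms, the sequence $(\omega_i)$ does not depend on $h,x_*,s'$, and $\sum_i\omega_i^\varepsilon<\infty$ for all $\varepsilon>0$. The $\gamma_i$ are integrals against signed measures.

For $0\le s<r<2$, let $j(s,r)$ be the least $j\ge0$ with $\lfloor4^jr\rfloor-\lfloor4^js\rfloor\ge2$. Then $j(s,r)\ge1$, and at this level the difference is at most $7$. Whether $j(s,r)=j$ depends only on $\lfloor4^js\rfloor$ and on this difference.

Fix $j$, put $h=2^{-j}$, and let $z$ lie in the cell $(x_*+[0,h)^n)\times[s'-h^2,s')$. If $j(s,r)=j$, then $h^2/2\le r-s''\le7h^2$. The Chapman--Kolmogorov equation and \eqref{eq:nuclear} give
\[
\Gamma(z,z')=\sum_i\omega_i\,(P_{s,s'}y_i)(x)\,\gamma_i\big(\Gamma((\cdot,s''),z')\big).
\]
Both factors are Borel functions. If $[z']_j-[z]_j=\kappa$, then \eqref{eq:gauss} yields
\[
\abs{P_{s,s'}y_i(x)}\le C,\qquad
\norm{\Gamma((\cdot,s''),z')}_{(1)}\le Ch^{-n}e^{-\abs{y-x_*}/h}\le C2^{jn}e^{-\abs{\kappa'}}.
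\]
For fixed $\kappa$, the cells of $z$ and $z'$ determine each other. The normalised factors for different cells therefore patch together into two functions $B^-$ and $B^+$, which we set to zero on the cells that do not occur. The claim follows with $\iota=(i,\kappa)$ and $w_\iota=C\omega_ie^{-\abs{\kappa'}}$.
\end{proof}

\subsection{Chains of blocks}
On each dyadic cube of side $2^{-l}$, let $\mathcal E_lv$ be the $L^2$-projection of $v$ onto the polynomials of degree less than $m$. Put $\Delta_0=\mathcal E_0$ and $\Delta_l=\mathcal E_l-\mathcal E_{l-1}$. The Bramble--Hilbert lemma gives $\norm{v-\mathcal E_lv}_{L^p}\le C2^{-lm}\norm v_{W^{m,p}}$, see \citet[Ch.~4]{BS}. Hence $v=\sum_l\Delta_lv$. By the equivalence of norms on polynomials and scaling,
\begin{equation}\label{eq:levels}
\norm{\Delta_lv}_{L^\infty}+2^{ln/p}\norm{\Delta_lv}_{L^p}\le C_12^{-\lambda l}\norm v_{W^{m,p}}.
\end{equation}
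Below we write $z_i=(x_i,s_i)$, with $x_0\in K$ and $s_0=0$. We also put $\eta=n\min\{1,2/p\}$, so that
\begin{equation}\label{eq:eta}
2\lambda+2+\eta=2m+2-2n\theta .
\end{equation}

\begin{proposition}\label{prop:chain}
For $i=1,\dots,k$, let $B_i$ be a block of level $j_i$ and shift $\kappa_i$, let $l_i\in\N_0$, and let $\nu_i$ be a probability measure on $[0,1]$. For $v_1,\dots,v_k\in W^{m,p}$ define
\[
H(v_1,\dots,v_k)(x_0)=\int\prod_{i=1}^kB_i(z_{i-1},z_i)\,\Delta_{l_i}v_i(x_i)\,dx_i\,\nu_i(ds_i),
\]
and let
\[
V=(\nu_1\otimes\dots\otimes\nu_k)\big\{\lfloor4^{j_i}s_i\rfloor-\lfloor4^{j_i}s_{i-1}\rfloor=\kappa_i''\text{ for all }i\big\}.
\]
Put $D'=n$ if all $\nu_i$ are Dirac masses, and $D'=n+2$ otherwise. Then there are $\rho,q_0\in\N_0$ such that
\begin{enumerate}
\item[(a)] $\sum_ij_i\ge\rho+q_0$ and $\sum_il_i\ge2\rho+q_0$;
\item[(b)] $\rank H\le C^kN_K(q_0)2^{D'\rho}$;
\item[(c)] $\norm H\le C^kV\,2^{-\lambda\sum_il_i-\eta\rho}$.
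\end{enumerate}
All sums run over $1\le i\le k$. The bound (c) also holds with absolute values inside the integral.
\end{proposition}
\begin{proof}
\emph{Step 1: clusters.} Consider the path with nodes $0,\dots,k$, in which edge $i$ joins nodes $i-1$ and $i$. Set $l_0=\infty$. For $q\in\N_0$, a \emph{$q$-cluster} is a connected component of the graph obtained by keeping only the edges with $j_i\ge q$. A $q$-cluster is \emph{active} if it contains at least two nodes with $l_i\ge q$.

Two clusters that meet are nested. The only $0$-cluster is active, an active $(q+1)$-cluster lies in an active $q$-cluster, and no $q$-cluster is active for $q>\max_ij_i$. Let $q_i$ be the largest $q$ for which the $q$-cluster of node $i$ is active. This defines $q_0$ in particular.

Let $\mathcal P$ be the set of pairs $(q,J)$ in which $J$ is an active $q$-cluster with $0\notin J$, and put $\rho=\#\mathcal P$. A node $i\ge1$ is the left end of an active $q$-cluster exactly when $j_i<q\le q_i$. Thus
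\begin{equation}\label{eq:rho}
\rho=\sum_{i=1}^k(q_i-j_i)_+ .
\end{equation}
An active $q$-cluster contains an edge with $j_i\ge q$. It contains at least one node $i\ge1$ with $l_i\ge q$, and at least two if it does not contain $0$. Summing over the active $q$-clusters and over $q\ge1$ proves (a).

\emph{Step 2: the rank.} We split $H$ according to the cell $Q_i$ of level $q_i$ that contains $z_i$, for $i=0,\dots,k$, and count the sequences of cells that contribute. There are $N_K(q_0)$ choices of $Q_0$.

Suppose that $Q_{i-1}$ is given, and let $q=\min\{q_i,j_i\}$. Nodes $i-1$ and $i$ lie in the same active $q$-cluster, so $q\le q_{i-1}$. Hence the cell $Q$ of level $q$ containing $z_{i-1}$ is known. It is a union of cells of level $j_i$, so $B_i(z_{i-1},z_i)\ne0$ forces
\[
z_i\in Q+(2^{-j_i}\kappa_i',4^{-j_i}\kappa_i'').
\]
This set meets at most $2^{n+1}$ cells of level $q$. Therefore at most $2^{n+1}2^{D'(q_i-q)}$ choices of $Q_i$ contribute. Here we use that a Dirac mass charges only one time interval of each level. By \eqref{eq:rho}, there are at most $C^kN_K(q_0)2^{D'\rho}$ sequences in all.

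It remains to show that each sequence contributes rank at most $C^k$. Call node $i$ \emph{free} if $l_i>q_i$; node $0$ is free. If $i$ is not free, then $\Delta_{l_i}v_i$ is a single polynomial on $Q_i$, and its coefficients are continuous linear functionals of $v_i$. We expand all these polynomials into monomials. This gives at most $C^k$ terms, in each of which the inputs at the nodes that are not free have been taken out of the integral.

Now let $i<i'$ be consecutive free nodes, and let $e$ be an edge between them of least level. Put $q=\min\{l_i,l_{i'},j_e\}$. The nodes $i$ and $i'$ lie in one active $q$-cluster, so $q\le q_i<l_i$ and $q\le q_{i'}<l_{i'}$. Hence $q=j_e$. Both ends of $e$ belong to this cluster, so $q_{e-1},q_e\ge j_e$. The indicator in $B_e$ is therefore constant on $Q_{e-1}\times Q_e$. On that set, $B_e$ is a function of $z_{e-1}$ times a function of $z_e$.

Cutting the path at these edges turns the integral into a product with one factor for each free node. The factor of node $0$ is a bounded function of $x_0$. The factor of a free node $i\ge1$ is a continuous linear functional of $v_i$. So each term has rank at most one, and (b) follows.

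\emph{Step 3: the norm.} Let $\norm{v_i}_{W^{m,p}}\le1$ and $g_i=C_1^{-1}2^{\lambda l_i}\abs{\Delta_{l_i}v_i}$. By \eqref{eq:levels}, $g_i\le1$ and $\int g_i^p\le2^{-nl_i}$. Let $Y_0=x_0,Y_1,\dots,Y_k$ be the Markov chain with transition densities
\[
\pi_i(x,y)=2^{nj_i}\one\{\lfloor2^{j_i}y\rfloor-\lfloor2^{j_i}x\rfloor=\kappa_i'\}.
\]
The integral of the absolute values is at most $C_1^kV2^{-\lambda\sum_i l_i}\,\EE\prod_ig_i(Y_i)$. We have to show that the expectation is at most $2^{-\eta\rho}$.

Call $(q,J)\in\mathcal P$ \emph{terminal} if $J$ contains no active $(q+1)$-cluster. Suppose that $(q',J')\in\mathcal P$ and that $J'$ meets the cluster of a terminal pair $(q,J)$. Then $q'\le q$, since otherwise the $(q+1)$-cluster containing $J'$ would be active and lie in $J$. Hence also $J\subset J'$. In particular, the clusters of distinct terminal pairs are disjoint.

List the terminal pairs from left to right as $(\overline q_r,J_r)$, $r=1,2,\dots$. Put $J_0=\{0\}$ and
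\[
\underline q_r=\min\{j_e:\ \max J_{r-1}<e\le\min J_r\}.
\]
The edge $e=\min J_r$ shows that $\underline q_r<\overline q_r$. For any $(q,J)\in\mathcal P$, the set $J$ contains the cluster of a terminal pair. Let $J_r$ be the leftmost one. Then $q\le\overline q_r$, and $J$ does not meet $J_{r-1}$. So the edge $e=\min J$, which has level less than $q$, occurs in the definition of $\underline q_r$. Thus $\underline q_r<q\le\overline q_r$. Since $(q,r)$ determines $(q,J)$,
\begin{equation}\label{eq:branches}
\rho\le\sum_r(\overline q_r-\underline q_r).
\end{equation}

Let $\mathcal F_r$ be generated by the $Y_i$ with $i\le\max J_r$. Each $\pi_e$ is bounded by $2^{nj_e}$ and has integral one in each of its two variables. Hence, for $i\in J_r$, the conditional density of $Y_i$ given $\mathcal F_{r-1}$ is at most $2^{n\underline q_r}$. If also $l_i\ge\overline q_r$, then $\EE[g_i(Y_i)^p\mid\mathcal F_{r-1}]\le2^{-n(\overline q_r-\underline q_r)}$. Using Jensen's inequality for $p\ge2$, and $g_i\le1$ for $p<2$, we obtain
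\[
\EE[g_i(Y_i)^2\mid\mathcal F_{r-1}]\le2^{-\eta(\overline q_r-\underline q_r)}.
\]
The active cluster $J_r$ has two such nodes. By the Cauchy--Schwarz inequality, the same bound holds for $\EE[\prod_{i\in J_r}g_i(Y_i)\mid\mathcal F_{r-1}]$. We bound the factors outside the $J_r$ by one and condition successively from right to left. Together with \eqref{eq:branches}, this proves (c).
\end{proof}

\subsection{Solution maps and networks}
Let $\nu_1,\dots,\nu_{k-1}$ be Lebesgue measure on $[0,1]$, and consider the $k$-linear map
\[
(v_1,\dots,v_k)\longmapsto\int\prod_{i=1}^k\Gamma(z_{i-1},z_i)\,v_i(x_i)\,dx_i\,\nu_i(ds_i).
\]
We call it $\Phi_k$ if $\nu_k=\delta_1$, and $\Psi_k$ if $\nu_k$ is Lebesgue measure on $[0,1]$. Expanding the exponentials in \eqref{eq:fk} gives
\begin{equation}\label{eq:dyson}
F^0(\phi,c,f)=\sum_{k\ge1}\big(\Phi_k(c,\dots,c,\phi)-\Psi_k(c,\dots,c,f)\big),\qquad
\norm{\Phi_k}+\norm{\Psi_k}\le\frac{C^k}{(k-1)!}.
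\end{equation}
Write $\alpha_D=\min\{(2m+2-2n\theta)/D,\ (\lambda+2)/d\}$.

\begin{proposition}\label{prop:rank}
Let $D$ be as in Theorem \ref{thm:main} and let $0<\alpha<\alpha_D$. Then
\[
e_M(\Phi_k)+e_M(\Psi_k)\le C^kM^{-\alpha}\qquad\text{for all }k,M\in\N.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the case $D=n+2$.} Insert Proposition \ref{prop:blocks} and $v_i=\sum_l\Delta_lv_i$. This writes $\Phi_k$ or $\Psi_k$ as a sum of maps $(\prod_iw_{\iota_i})H$, indexed by $(j_i,\iota_i,l_i)_{i\le k}$, with $H$ as in Proposition \ref{prop:chain}. The bounds below also justify the interchange of sums and integrals.

For $\Psi_k$ we have $V\le\prod_i4^{-j_i}$. For $\Phi_k$, let $j_e$ be the least of the levels. Dropping the condition on edge $e$, and using $s_0=0$ and $s_k=1$, gives $V\le\prod_{i\ne e}4^{-j_i}$. Also $V=0$ unless $1\le\sum_i8\cdot4^{-j_i}\le8k\,4^{-j_e}$. In both cases, therefore, $V\le8k\prod_i4^{-j_i}$.

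Choose $d'>d$ and $\varepsilon>0$ with $\alpha d'\le(1-\varepsilon)(\lambda+2)$ and $\alpha D\le(1-\varepsilon)(2\lambda+2+\eta)$. This is possible by \eqref{eq:eta}. By Proposition \ref{prop:chain}, each term has rank at most $C^k2^{d'q_0+D\rho}$ and norm at most $C^k2^{-\Sigma}\prod_iw_{\iota_i}$, where
\[
\Sigma=2\sum_ij_i+\lambda\sum_il_i+\eta\rho\ \ge\ (2\lambda+2+\eta)\rho+(\lambda+2)q_0 .
\]
So the norm bound times the $\alpha$th power of the rank bound is at most
\[
C^k2^{-\varepsilon\Sigma}\prod_iw_{\iota_i}\le C^k\prod_iw_{\iota_i}2^{-\varepsilon(2j_i+\lambda l_i)}.
\]
Raise the right side to the power $1/(1+\alpha)$ and sum over all indices. The sum factorises and is at most $C^k$. Lemma \ref{lem:sum} gives the claim.

\emph{Step 2: Fourier transforms in time.} From now on let $a$ and $b$ be independent of time, and write $P_r=P_{0,r}$. For $\omega\in\R$ define
\[
\widehat P_\omega=\int_0^2e^{-\mathrm i\omega r}P_r\,dr,\qquad
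G_\omega(v_1,\dots,v_k)=\widehat P_\omega\big(v_1\widehat P_\omega(v_2\cdots\widehat P_\omega v_k)\big).
\]
Take $s=0$ in Proposition \ref{prop:blocks} and integrate in $r$. A block of level $j$ restricts $r$ to an interval of length $4^{-j}$. Hence $\widehat P_\omega$ has the kernel
\[
\sum_{j,\iota}4^{-j}w_\iota\,\widetilde B_{j,\iota}((x,0),(y,0)),
\]
where the $\widetilde B_{j,\iota}$ are blocks of level $j$ with $\kappa''=0$. We can therefore repeat Step 1 with all $\nu_i=\delta_0$. Now $D'=n$ and $V=1$, and the factor $\prod_i4^{-j_i}$ is supplied by the kernel. Fixing $\alpha'\in(\alpha,\alpha_n)$, we obtain
\begin{equation}\label{eq:Gomega}
e_M(G_\omega)\le C^kM^{-\alpha'}\qquad\text{uniformly in }\omega .
\end{equation}

\emph{Step 3: regularity in time.} We use the theorem of \cite{Stewart}, in the form given in \citet[Sect.~3.1.2]{Lunardi}. Let $A_0=\frac12\sum a_{ij}\partial^2_{ij}$ be uniformly elliptic, with bounded and uniformly continuous coefficients. If $\operatorname{Re}\zeta$ is large and $g$ is bounded and continuous, then $\zeta v-A_0v=g$ has a unique bounded solution in $\bigcap_{q<\infty}W^{2,q}_{\mathrm{loc}}$, and
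\[
\abs\zeta\,\norm v_\infty+\abs\zeta^{1/2}\norm{\nabla v}_\infty\le C\norm g_\infty .
\]
A Neumann series gives the same statement for $L_0=A_0+b\cdot\nabla$. Thus $L_0$ is sectorial on $BC(\R^n)$. By the It\^o--Krylov formula its resolvent is the Laplace transform of $P_r$, so $P_r$ is the analytic semigroup that it generates. Consequently $\norm{\partial_r^NP_r}\le C_Nr^{-N}$ on $BC(\R^n)$ for $0<r\le2$ and every $N$.

Fix $x\in K$ and $v_1,\dots,v_k$ in the unit ball of $W^{m,p}$, and set
\[
U(r)=\int_{\substack{r_1+\dots+r_k=r\\0<r_i<2}}P_{r_1}\big(v_1P_{r_2}(v_2\cdots P_{r_k}v_k)\big)(x)\,dr_1\cdots dr_{k-1}.
\]
Let $(G,Y)$ be either $(\Phi_k,U)$ or $(\Psi_k,U*\one_{(0,2)})$. Then $Y(1)=G(v_1,\dots,v_k)(x)$. The function $Y$ is bounded by $C^k$ and supported in $[0,\Lambda]$, where $\Lambda=2k+2$. Its Fourier transform $\widehat Y(\omega)$ is $G_\omega(v_1,\dots,v_k)(x)$ times a scalar of modulus at most $2$ that depends only on $\omega$.

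For $0<r<2$, substitute $r_i=r\tau_i$ with $\tau$ in the unit simplex. Since $\norm{\partial_r^N(P_{r\tau_i})}\le C_Nr^{-N}$, Leibniz' rule shows that $\norm Y_{C^N[1/2,3/2]}\le C_N^k$.

\emph{Step 4: inversion.} Let $\Theta$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near $0$. Then $\Theta$ has integral one, and its higher moments vanish. Extend $Y$ from $[0,\Lambda)$ periodically and convolve it with $\Omega\,\Theta(\Omega\,\cdot)$, where $\Omega\in\N$. Taylor's formula at $r=1$ gives
\[
\Big|Y(1)-\frac1\Lambda\sum_{\omega\in2\pi\Z/\Lambda}\widehat\Theta(\omega/\Omega)\,e^{\mathrm i\omega}\,\widehat Y(\omega)\Big|\le C_N^k\Omega^{-N}.
\]
The sum has at most $\Lambda\Omega$ nonzero terms. By \eqref{eq:Gomega},
\[
e_{\Lambda\Omega M}(G)\le C^k\Omega M^{-\alpha'}+C_N^k\Omega^{-N}.
\]
Fix $\varepsilon>0$ with $\alpha'-\varepsilon\ge\alpha(1+\varepsilon)$, fix $N\ge\alpha'/\varepsilon$, and take $\Omega=\lceil M^\varepsilon\rceil$. The right side is then at most $C^k(\Lambda\Omega M)^{-\alpha}$. As $M$ runs through $\N$, the numbers $\Lambda\Omega M$ start at $\Lambda\le C^k$ and have bounded successive ratios. The claim follows because $e_M(G)$ is nonincreasing and at most $\norm G\le C^k$.
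\end{proof}

The factorial decay in \eqref{eq:dyson} makes the factors $C^k$ harmless.

\begin{proposition}\label{prop:upper}
In the setting of Theorem \ref{thm:main}, $\alpha^\net\ge\alpha_D$.
\end{proposition}
\begin{proof}
Let $0<\alpha<\alpha_D$, let $M$ be large, and put $k_M=\lceil2\alpha\log M/\log\log M\rceil$. Then $C^{k_M}=M^{o(1)}$ for every fixed $C$. On the ball of radius $R$, the terms of \eqref{eq:dyson} with $k>k_M$ sum to $O(M^{-\alpha})$.

Replace each remaining $\Phi_k$ and $\Psi_k$ by a map of rank at most $M$ from Proposition \ref{prop:rank}, and take real parts. The total error is at most $M^{-\alpha+o(1)}$. The real part of a term of rank one is a sum of at most $2^k$ expressions $y\prod_{i\le k}\gamma_i(\xi)$, with real $y\in\ell^\infty(K)$ and $\gamma_i\in\X'$. By Lemma \ref{lem:prod}, each of these is approximated to any accuracy by $2^k$ neurons. We obtain a map of the form \eqref{eq:net} with at most $2k_M4^{k_M}M=M^{1+o(1)}$ neurons and error at most $M^{-\alpha+o(1)}$, except that its $\mu_j$ are only bounded functions on $K$.

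To make them continuous, note that
\[
u(\cdot,0)=P_{0,1}\phi+\int_0^1P_{0,r}\big(cu(\cdot,r)-f\big)\,dr .
\]
By \eqref{eq:gauss}, the solutions for inputs in the ball have a common Lipschitz constant. Take finitely many nonnegative continuous functions $\chi_i$ that sum to one on $K$ and are supported in balls of radius $M^{-\alpha}$ with centres $x_i\in K$. The operator $y\mapsto\sum_iy(x_i)\chi_i$ does not increase the supremum over $K$, and it changes these solutions by $O(M^{-\alpha})$ on $K$. Applying it to the $\mu_j$ gives a network of the same size and the same order of error. Since $E_M^\net$ is nonincreasing, $\alpha^\net\ge\alpha$.
\end{proof}

\section{A lower bound analysis for measurements and sensors}\label{sec:lower}

Run a method on the zero input and record the functionals that it chooses. Every input on which these functionals vanish produces the same output as the zero input, also when the method is adaptive. We construct such inputs with large solutions. Throughout, $\chi$ is a smooth function with compact support in the open unit ball, with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$.

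The first bound needs only one evaluation point, and only the potential varies.

\begin{proposition}\label{prop:var}
Let $a,b,m,p$ satisfy Assumption \ref{ass:pde}. Fix $x_0\in\R^n$, $f=0$, and a continuous $\phi\ge0$ of polynomial growth that is not identically zero. On any ball centred at zero in $W^{m,p}$, the map $F:c\mapsto u(x_0,0)$ satisfies
\[
E_M^\lin\gtrsim M^{-(2m+2)/n},\qquad E_M^\sens\gtrsim M^{-m/n}.
\]
The same bounds hold for $F^0$ in the setting of Theorem \ref{thm:main}.
\end{proposition}
\begin{proof}
The last sentence follows from the rest by taking $x_0\in K$ and letting $\phi$ be a positive multiple of $\chi$ of norm $R/2$.

Let $N=\lceil(2M)^{1/n}\rceil$ and $h=1/N$, and put $x_i=6hi$ for $i\in\{1,\dots,N\}^n$. For coefficients $\abs{\varepsilon_i}\le1$ define
\[
g=\sum_i\varepsilon_i\,\chi\Big(\frac{\cdot-x_i}{h}\Big),\qquad Z=\int_0^1g(X_s)\,ds,
\]
where $X_0=x_0$. For a small $\delta>0$ independent of $M$, the potentials $\pm\delta h^mg$ lie in the ball, and
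\[
F(\pm\delta h^mg)=\EE\big[\phi(X_1)e^{\pm\delta h^mZ}\big].
\]
All bumps lie in $[-1,7]^n$. By \eqref{eq:gauss},
\begin{equation}\label{eq:pos}
\Gamma((x_0,0),(x,s))\gtrsim1\quad\text{and}\quad P_{s,1}\phi(x)\gtrsim1
\qquad\text{for }x\in[-1,7]^n,\ \tfrac14\le s\le\tfrac34 .
\end{equation}

\emph{Sensors.} At least half of the balls $B(x_i,h)$ contain no sensor. Take $\varepsilon_i=1$ for these and $\varepsilon_i=0$ for the others. By \eqref{eq:pos},
\[
F(\delta h^mg)-F(0)\ge\delta h^m\,\EE[\phi(X_1)Z]\gtrsim h^m\int g\gtrsim h^m .
\]

\emph{Linear functionals.} The vectors $\varepsilon\in[-1,1]^{N^n}$ for which the $M$ functionals vanish on $g$ form a polytope. Take a vertex. At least $N^n-M\ge N^n/2$ of its coordinates equal $\pm1$. Since $e^y+e^{-y}-2\ge y^2$,
\[
F(\delta h^mg)+F(-\delta h^mg)-2F(0)\ge\delta^2h^{2m}\,\EE[\phi(X_1)Z^2].
\]
The left side is at most four times the error of the method. It therefore suffices to prove
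\begin{equation}\label{eq:var}
\EE[\phi(X_1)Z^2]\gtrsim h^2 .
\end{equation}

Let $\tau=(h/A)^2$, with an integer $A\ge2$ to be chosen. Divide $[0,1]$ into intervals $I$ of length $\tau$, and let $\mathcal G$ be generated by the values of $X$ at their endpoints. Given $\mathcal G$, the variables $Z_I=\int_Ig(X_s)\,ds$ are independent. Since $X_1$ is $\mathcal G$-measurable,
\begin{equation}\label{eq:split}
\EE[\phi(X_1)Z^2]\ge\sum_I\EE\big[\phi(X_1)\Var(Z_I\mid\mathcal G)\big].
\end{equation}
Fix $I$ and an index $i$ with $\abs{\varepsilon_i}=1$. Let $O_{I,i}$ be the event that the values $x$ and $y$ of $X$ at the left and right ends of $I$ both lie in $B(x_i,\sqrt\tau)$. We claim that $\Var(Z_I\mid\mathcal G)\gtrsim\tau^2$ on $O_{I,i}$. The variable
\[
Z'=\int_I\big(1-\varepsilon_ig(X_s)\big)\,ds
\]
has the same conditional variance. Its integrand lies in $[0,2]$ and vanishes while $X_s\in B(x_i,h/2)$.

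For $s\in I$, the conditional density of $X_s$ is a product of two transition densities divided by the transition density from $x$ to $y$. The denominator is at least $C^{-1}\tau^{-n/2}$. One factor of the numerator spans a time of at least $\tau/2$ and is at most $C\tau^{-n/2}$. The Gaussian bound for the other factor gives $\EE[\abs{X_s-x_i}^2\mid\mathcal G]\le C\tau$. By Chebyshev's inequality,
\begin{equation}\label{eq:small}
\EE[Z'\mid\mathcal G]\le C\tau/A^2 ,
\end{equation}
with $C$ independent of $A$.

Now condition also on the value $\bar x$ of $X$ at the midpoint $\bar s$ of $I$, and suppose that $2h\le\abs{\bar x-x_i}\le3h$. Then $g=0$ on $B(\bar x,h)$, and $\abs{\bar x-y}\le4A\sqrt\tau$. Let $0<\vartheta\le1/4$ and $\bar s<s\le\bar s+\vartheta\tau$. By \eqref{eq:gauss}, the conditional density of $X_s$ is at most $Ce^{CA^2}\Gamma((\bar x,\bar s),(\cdot,s))$. So the conditional probability that $\abs{X_s-\bar x}\ge h$ is at most
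\[
C\exp\big(CA^2-A^2/(C\vartheta)\big).
\]
Fix $\vartheta$ so small that this is at most $1/2$ for all $A\ge2$. Then $\EE[Z'\mid\mathcal G,X_{\bar s}=\bar x]\ge\vartheta\tau/2$. Next fix $A$ so large that the right side of \eqref{eq:small} is at most $\vartheta\tau/4$.

With $A$ fixed, \eqref{eq:gauss} shows that $X_{\bar s}$ lies in the above annulus with conditional probability bounded below. There the two conditional means differ by at least $\vartheta\tau/4$. This proves the claim.

Finally, consider the intervals $I\subset[1/4,3/4]$, whose number is at least of order $1/\tau$. For these, \eqref{eq:gauss} and \eqref{eq:pos} give $\EE[\phi(X_1)\one_{O_{I,i}}]\gtrsim h^n$. For fixed $I$ the events $O_{I,i}$ are disjoint. Hence the right side of \eqref{eq:split} is at least of order $\tau^{-1}N^nh^n\tau^2=\tau$, which is \eqref{eq:var}.
\end{proof}

The second bound reflects the size of $K$, and only the source varies.

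\begin{proposition}\label{prop:dim}
In the setting of Theorem \ref{thm:main}, if $d>0$ then $\alpha^\lin\le(\lambda+2)/d+\theta$.
\end{proposition}
\begin{proof}
Fix $d_-\in(3d/4,d)$. There are arbitrarily large $l$ with $N_K(l)\ge2^{ld_-}$. For such an $l$ put $h=2^{-l}$, and choose $N\ge3^{-n}N_K(l)$ points $x_i\in K$ at mutual distances at least $2h$. Let $M=\lfloor N/4\rfloor$, $j=\lceil3l/4\rceil$ and $\tau=4^{-j}/2\le h^{3/2}$.

Apply Lemma \ref{lem:local}, at scale $2^{-j}$ and with accuracy $2^{-3l}$, to each dyadic cube of side $2^{-j}$ that meets $K$. This gives an operator $S$ from bounded Borel functions to $\ell^\infty(K)$ with
\[
\norm{P_{0,\tau}-S}\le Ch^3,\qquad \rank S\le Cl^{2n+1}N_K(j)=o(N).
\]
For $\varepsilon\in\R^N$ with $\abs\varepsilon_2\le1$ define
\[
g=h^2\sum_i\varepsilon_i\,\chi\Big(\frac{\cdot-x_i}h\Big),\qquad
f=\frac12\sum_i\varepsilon_i\operatorname{tr}\Big(a(x_i,0)\,(\nabla^2\chi)\Big(\frac{\cdot-x_i}h\Big)\Big).
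\]
Since $a$ is Lipschitz on compact sets and $b$ is bounded, $\abs{L_0g-f}\le Ch$ at all times in $[0,\tau]$. By Dynkin's formula, $\int_0^\tau P_{0,r}f\,dr=P_{0,\tau}g-g+O(h^{5/2})$. Hence
\[
F^0(0,0,f)=-\int_0^1P_{0,r}f\,dr=g-P_{0,\tau}y+O(h^{5/2}),\qquad
y=g+\int_\tau^1P_{\tau,r}f\,dr .
\]
The function $y$ is linear in $\varepsilon$, and $\norm y_\infty\le C$.

Require that $Sy=0$ and that the $M$ functionals vanish on $(0,0,f)$. For large $l$, this leaves a subspace of $\R^N$ of dimension at least $N/2$. The orthogonal projection onto it has a diagonal entry of at least $1/2$. So the subspace contains a unit vector $\varepsilon$ with $\abs{\varepsilon_i}\ge2^{-1/2}$ for some $i$. For this vector and large $l$,
\[
\abs{F^0(0,0,f)(x_i)}\ge h^2/2,\qquad
\norm f_{W^{m,p}}\le Ch^{-\lambda}\abs\varepsilon_p\le Ch^{-\lambda}N^\theta .
\]
Scaling $f$ into the ball gives $E_M^\lin\gtrsim h^{\lambda+2}N^{-\theta}\gtrsim M^{-(\lambda+2)/d_--\theta}$ for infinitely many $M$. Let $d_-\uparrow d$.
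\end{proof}

\section{A case study with a fixed final datum}\label{sec:case}

The experiment in \citet[Sect.~4]{BDG} keeps an unbounded final datum fixed and learns the map from the potential to one value of the solution. Our results extend to this situation.

\begin{corollary}\label{cor:fixed}
Let $\widetilde\sigma,a,b,m,p$ satisfy Assumptions \ref{ass:act} and \ref{ass:pde}, with $a,b$ independent of time and $p\ge2$. Let $f=0$. Let $\phi\in C^m(\R^n)$ be nonnegative and not identically zero, and suppose that $\phi$ and its derivatives up to order $m$ grow at most polynomially. Then, for each $x\in\R^n$ and $R>0$, the map $c\mapsto u(x,t)$ on $W^{m,p}$ has
\[
\alpha^\net=\alpha^\lin=\frac{2m+2}n,\qquad \alpha^\sens\le\frac mn .
\]
\end{corollary}
\begin{proof}
The lower bounds on the errors are Proposition \ref{prop:var}. For the upper bound, replace $\phi$ by $\phi_M=\phi\,\chi(\cdot/\log M)$. By \eqref{eq:gauss}, this changes the solution at $x$ by at most $Ce^{-(\log M)^2/C}$, uniformly in $\norm c_{W^{m,p}}\le R$. Also $\norm{\phi_M}_{W^{m,p}}\le C(\log M)^C$.

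Apply Proposition \ref{prop:upper} with $K=\{x\}$ and radius $R+1$. Fix the first input of the network at $\phi_M/\norm{\phi_M}_{W^{m,p}}$ and the third at $0$, which only changes the biases. Since the solution is linear in $\phi$, multiplying the output by $\norm{\phi_M}_{W^{m,p}}$ gives the claim.
\end{proof}

In that experiment $n=m=1$, $p=2$, $a=1$, $b=0$ and $\phi(x)=x^2$, and the potentials are drawn from a five-dimensional set. Corollary \ref{cor:fixed} describes what happens on a full ball of $W^{1,2}$. With the same scalar activation $\widetilde\sigma$, the best one-layer network with $M$ neurons has error $M^{-4+o(1)}$. A DeepONet with $M$ sensors has error at least of order $M^{-1}$, however large its branch and trunk networks are.

Several questions remain open. The exponents in Theorem \ref{thm:main} do not match for $p<2$, and for time-dependent coefficients they match only in the range given in the remark after the theorem. Where they do match, we have not determined the factor $M^{o(1)}$. Finally, our results concern approximation and count neurons. The functionals $\gamma_j$ are adapted to $a$, $b$ and $K$, and the weights in Lemma \ref{lem:prod} can be large. We give no bound on the number of basis coefficients needed to store the $\gamma_j$, or on the cost of finding them by training.

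\begin{thebibliography}{99}

\bibitem[Bachmayr et al.(2017)]{BCM} Bachmayr, M., Cohen, A. \& Migliorati, G. (2017), `Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients', \emph{ESAIM Math. Model. Numer. Anal.} \textbf{51}, 321--339.

\bibitem[Bebendorf \& Hackbusch(2003)]{BH} Bebendorf, M. \& Hackbusch, W. (2003), `Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients', \emph{Numer. Math.} \textbf{95}, 1--28.

\bibitem[Benth et al.(2023)]{FrechetNN} Benth, F. E., Detering, N. \& Galimberti, L. (2023), `Neural networks in Fr\'echet spaces', \emph{Ann. Math. Artif. Intell.} \textbf{91}, 75--103.

\bibitem[Benth et al.(2024)]{BDG} Benth, F. E., Detering, N. \& Galimberti, L. (2024), `Structure-informed operator learning for parabolic partial differential equations', arXiv:2411.09511.

\bibitem[Boull\'e et al.(2022)]{Boulle} Boull\'e, N., Kim, S., Shi, T. \& Townsend, A. (2022), `Learning Green's functions associated with time-dependent partial differential equations', \emph{J. Mach. Learn. Res.} \textbf{23}; arXiv:2204.12789.

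\bibitem[Brenner \& Scott(2008)]{BS} Brenner, S. C. \& Scott, L. R. (2008), \emph{The Mathematical Theory of Finite Element Methods}, 3rd edn, Springer.

\bibitem[Cohen \& DeVore(2015)]{CD} Cohen, A. \& DeVore, R. (2015), `Approximation of high-dimensional parametric PDEs', \emph{Acta Numer.} \textbf{24}, 1--159.

\bibitem[Frank \& Heinrich(1994)]{FH} Frank, K. \& Heinrich, S. (1994), `Complexity of local solution of integral equations', Interner Bericht 241/94, Universit\"at Kaiserslautern.

\bibitem[Friedman(1975)]{Friedman} Friedman, A. (1975), \emph{Stochastic Differential Equations and Applications}, Vol.~1, Academic Press.

\bibitem[Herrmann et al.(2024)]{HSZ} Herrmann, L., Schwab, C. \& Zech, J. (2024), `Neural and spectral operator surrogates: unified construction and expression rate bounds', \emph{Adv. Comput. Math.} \textbf{50}; arXiv:2207.04950.

\bibitem[Korolev(2022)]{Korolev} Korolev, Y. (2022), `Two-layer neural networks with values in a Banach space', \emph{SIAM J. Math. Anal.} \textbf{54}, 6358--6389.

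\bibitem[Kwas \& Li(2003)]{KwasLi} Kwas, M. \& Li, Y. (2003), `Worst case complexity of multivariate Feynman--Kac path integration', \emph{J. Complexity} \textbf{19}, 730--743.

\bibitem[Lanthaler \& Stuart(2023)]{LS} Lanthaler, S. \& Stuart, A. M. (2023), `The parametric complexity of operator learning', arXiv:2306.15924.

\bibitem[Lin et al.(2017)]{LTR} Lin, H. W., Tegmark, M. \& Rolnick, D. (2017), `Why does deep and cheap learning work so well?', \emph{J. Stat. Phys.} \textbf{168}, 1223--1247.

\bibitem[Lu et al.(2021)]{Lu} Lu, L., Jin, P., Pang, G., Zhang, Z. \& Karniadakis, G. E. (2021), `Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators', \emph{Nat. Mach. Intell.} \textbf{3}, 218--229.

\bibitem[Lunardi(1995)]{Lunardi} Lunardi, A. (1995), \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}, Birkh\"auser.

\bibitem[Menozzi et al.(2021)]{MPZ} Menozzi, S., Pesce, A. \& Zhang, X. (2021), `Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift', \emph{J. Differential Equations} \textbf{272}, 330--369; arXiv:2006.07158.

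\bibitem[Plaskota et al.(2000)]{PWW} Plaskota, L., Wasilkowski, G. W. \& Wo\'zniakowski, H. (2000), `A new algorithm and worst case complexity for Feynman--Kac path integration', \emph{J. Comput. Phys.} \textbf{164}, 335--353.

\bibitem[Schaeffer(2026)]{Schaeffer} Schaeffer, H. (2026), `Neural network approximation and structural complexity of semilinear PDEs with lower bounds', arXiv:2610.40384.

\bibitem[Schwab et al.(2026)]{SWZ} Schwab, C., Westermann, J. \& Zech, J. (2026), `Operator surrogates', arXiv:2610.18210.

\bibitem[Sonoda et al.(2026)]{Sonoda} Sonoda, S., Galimberti, L., Xu, Y., Ishikawa, I. \& Ikeda, M. (2026), `Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform', arXiv:2610.24293.

\bibitem[Stewart(1974)]{Stewart} Stewart, H. B. (1974), `Generation of analytic semigroups by strongly elliptic operators', \emph{Trans. Amer. Math. Soc.} \textbf{199}, 141--162.

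\bibitem[Yang \& Shi(2026)]{YangShi} Yang, J.-Q. \& Shi, L. (2026), `Variation spaces for encoder--decoder neural operators: approximation and generalization', arXiv:2606.01244.

\end{thebibliography}

\end{document}
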